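# Parallel Noisy Expected Hypervolume Improvement Attains the Oracle Rate, up to Logarithms, for Three or More Objectives under Analytic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy expected hypervolume improvement (NEHVI) and its parallel form, $q$NEHVI, are standard methods for optimizing several expensive, noisy objectives. Their original guarantees concern one step or one batch. We analyze the whole run. Suppose that $M\ge2$ objectives on $[0,1]^d$ are drawn independently from the algorithm's stationary analytic Gaussian process priors, and that the acquisition function is computed exactly or with sufficiently small error. We prove that, almost surely, the hypervolume regret of the first $T$ evaluated designs is at most $T^{-1/2}+T^{-1/(M-1)}$, up to a random polylogarithmic factor. No exploration is added, and polylogarithmically many batches suffice. For $M\ge3$ this matches, up to that factor, the best $T$ designs chosen by an oracle that knows the objectives, provided the faces of the cube of dimension at most $M-2$ do not already attain the full hypervolume. In this regime, noise, parallelism and myopia all leave the exponent of convergence unchanged.

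## 1 Introduction

Experiments in engineering and in online services often measure several competing outcomes. The measurements are noisy and slow, so many designs are tested at once. Daulton, Balandat and Bakshy [1] introduced $q$NEHVI for this setting. It scores a design by the hypervolume it is expected to add, averaging also over the unknown values of the designs already tried. They showed that the criterion is Bayes-optimal for one step. Their experiments support a stronger claim: repeating the step recovers the Pareto frontier efficiently, despite noise and large batches.

One-step optimality does not imply this claim. NEHVI assigns no value to information. It is zero at every previously evaluated design, however uncertain that design remains, so it has no incentive to replicate a measurement. The usual analyses of expected improvement do not apply either. They compare a candidate with a known incumbent, whereas NEHVI compares it with a random frontier correlated with the candidate.

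**Contributions:** We work with well-specified, independent, stationary analytic priors, such as squared exponential priors, and with accurate acquisition values (Assumptions 1 and 2). We prove an almost sure regret bound for $q$NEHVI whose power of $T$ does not depend on the input dimension. We also prove a lower bound for *every* set of $T$ designs. It holds on almost every sample path whose hypervolume is not attained on low-dimensional faces. On those paths, for $M\ge3$, the two bounds identify the convergence exponent of $q$NEHVI as exactly $1/(M-1)$. For $M=2$ we obtain the rate $T^{-1/2}$ up to logarithms, and do not claim that it is sharp.

## 2 Preliminaries

**Multi-Objective Optimization.** We maximize $f=(f_1,\dots,f_M)$ over $\mathcal X=[0,1]^d$, where $M\ge2$. Vector inequalities are coordinatewise, and $k=M-1$. We translate the objectives so that the fixed reference point is the origin. The union of the faces of $\mathcal X$ of dimension at most $M-2$ is denoted $\mathcal X_0$.

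**Bayesian Optimization.** The algorithm uses the following model, which also generates the data.

**Assumption 1.** The $f_m$ are independent Gaussian processes with constant means and kernels
$$\kappa_m(x,x')=\int e^{i\xi\cdot(x-x')}S_m(\xi)\,d\xi,\qquad 0<\int e^{\gamma|\xi|}S_m(\xi)\,d\xi<\infty,$$
for even spectral densities $S_m\ge0$ and some $\gamma>0$. An observation $y_t$ is $f(x_t)$ plus independent $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_M))$ noise, with all $\lambda_m>0$.

Squared exponential kernels with arbitrary lengthscales satisfy this assumption. The sample paths are real analytic on $\mathbb R^d$.

## 3 Related Work

Expected hypervolume improvement is due to Emmerich et al. [2]. Letham et al. [3] integrated over a noisy incumbent in the single-objective case. The guarantees in [1] cover greedy selection within a batch and sample average approximation of one acquisition problem. They do not bound regret over a run.

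Regret bounds are known for other multi-objective methods. Golovin and Zhang [4] analyze random scalarizations combined with confidence bounds or Thompson sampling. The closest rates are those of Zhang [5]. He proves $O(T^{-1/(M+1)})$ for random scalarizations of a known frontier, and $\tilde O(dT^{-1/2}+T^{-1/(M+1)})$ for linear bandits with forced exploration. He also proves $\Omega(T^{-1/(M-1)})$ on a linear instance by a packing argument, which is the idea behind our lower bound. Wang, Branke and Poloczek [6] analyze a confidence-bound rule for sets of fixed size.

Our rate is easy to reach with a purpose-built algorithm: run uncertainty sampling [7], then cover the estimated frontier. The content of our theorem is that $q$NEHVI reaches it unaided.

For one objective, Bull [8] gives rates for noiseless expected improvement, and Wang et al. [9] treat noise with incumbents computed from the data. Takeno [10] bounds the regret of a one-step lookahead rule after adding an exploration term. Our first lemma combines the supermartingale viewpoint of Bect et al. [11], the greedy inequality of Nemhauser et al. [12], and information-gain arguments for sequential and batch optimization [13, 14].

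## 4 Background on Hypervolume Improvement

**Definition 1.** The hypervolume of $S\subseteq\mathcal X$ is $H(S)=\operatorname{vol}\{y\ge0: y\le f(x)\text{ for some }x\in S\}$. The improvement of $S$ over $S'$ is $H(S\mid S')=H(S\cup S')-H(S')$.

The function $H$ is monotone and submodular.

**Definition 2.** With $X_T=\{x_1,\dots,x_T\}$, the regret and the oracle regret are
$$R_T=H(\mathcal X)-H(X_T),\qquad R_T^*=H(\mathcal X)-\sup_{|S|\le T}H(S).$$

The logarithm of $R_T$ is the main performance measure in [1].

**Rays:** For $c\in\mathbb R^M$, put
$$s_c(y)=\min_m(y_m-c_m),\qquad V_S(c)=\sup_{x\in S}s_c(f(x)),\qquad V=V_{\mathcal X}.$$
An *optimizer* of $c$ is a design attaining $V(c)$. We identify $c\in\partial\mathbb R_+^M$ with the *ray* $\{c+t\mathbf 1:t\ge0\}$, and write $|B|$ for the $k$-dimensional measure of a set $B$ of rays. The map $(c,t)\mapsto c+t\mathbf 1$ is a volume-preserving bijection onto $\mathbb R_+^M$. Hence
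$$H(S)=\int_{\partial\mathbb R_+^M}V_S(c)_+\,dc, \tag{1}$$
a parallel-ray version of the scalarization identity in [4]. Only rays in $\mathcal C=\{c\in\partial\mathbb R^M_+:V(c)>0\}$ contribute.

## 5 Convergence of Parallel Noisy Expected Hypervolume Improvement

Suppose the first $b(t)<t$ observations are available when $x_t$ is selected. Let $\mathcal F_t$ be generated by these observations and the algorithm's random seed. Sequential greedy $q$NEHVI [1, Eq. (6)], with exact integration, maximizes
$$\alpha_t(x)=\mathbb E\big[H(\{x\}\mid X_{t-1})\,\big|\,\mathcal F_t\big].$$
Here $X_{t-1}$ includes pending designs.

**Assumption 2.** The schedule $b$ is deterministic and nondecreasing, with $t-b(t)=O(t/\log^{d+2}t)$. There are constants $\eta\in(0,1]$ and $C_\alpha$ such that, after an arbitrary initial design of fixed size,
$$\alpha_t(x_t)\ge\eta\sup_x\alpha_t(x)-C_\alpha t^{-3/2}.$$

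This covers sequential and batch evaluation. In particular, $T$ evaluations may be made in $O(\log^{d+3}T)$ batches.

**Theorem 1.** *Under Assumptions 1 and 2, there are almost surely finite random numbers $C$ and $p$ such that, for all $T\ge3$,*
$$R_T\le C(\log T)^p\left(T^{-1/2}+T^{-1/(M-1)}\right).$$

**Theorem 2.** *Under Assumption 1, almost surely on the event $\mathcal E=\{H(\mathcal X)>H(\mathcal X_0)\}$,*
$$\liminf_{T\to\infty}T^{1/(M-1)}R_T^*>0.$$
*The event $\mathcal E$ has positive probability whenever $d\ge M-1$.*

Since $R_T\ge R_T^*$, the two theorems determine the exponent.

**Corollary 1.** *Under Assumptions 1 and 2, with $M\ge3$, almost surely on $\mathcal E$ the ratio $R_T/R_T^*$ grows at most polylogarithmically, and*
$$\frac{\log R_T}{\log T}\longrightarrow-\frac1{M-1}.$$

See Appendices A–E for the proofs.

## 6 Why a Myopic Policy Explores Enough

**Saturation:** The posterior covariance can change substantially only polylogarithmically often. During a long period without such a change, the policy exhausts the gains available from accurately known designs. At some time, the acquisition function is therefore small everywhere (Appendix B).

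**Uncertain designs are too few:** Ignoring logarithms, at most $h^{-2}$ evaluated designs have posterior standard deviation above $h$. Covering a region of genuine trade-offs to accuracy $h$ takes $h^{-(M-1)}$ designs. So for $M\ge3$, uncertain designs cannot cover much of such a region. Gaussian anti-concentration then shows that, at saturation, the posterior is accurate at most of its optimizers (Appendix D).

**From most rays to all rays:** This argument misses the extremes and singularities of the frontier, which could dominate the regret. We show that, outside $\mathcal X_0$, the optimizers of almost all rays lie on finitely many analytic patches in which the well-learned optimizers are densely spread (Appendix C). Markov's polynomial inequality extends the variance bound to the whole of each patch.

**Two objectives:** Here uncertain designs can cover the frontier. We show instead that a large gap would make small perturbations of existing designs profitable, contradicting saturation (Appendix E).

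## 7 Discussion

For three or more objectives and under our assumptions, planning ahead cannot improve the convergence exponent of $q$NEHVI on $\mathcal E$. Neither can removing the noise or revealing the objectives.

The result has limitations. The constant and the logarithmic power are random, so we do not bound the expected regret. Analyticity excludes the Matérn-5/2 kernel used in the experiments of [1]. Fitted hyperparameters, correlated objectives and a fixed number of Monte Carlo samples are not covered. The regret measures the quality of the evaluated designs, not the ability to identify the best among them. Finally, for $M=2$ the exact rate lies between $T^{-1}$ and $T^{-1/2}$ on $\mathcal E$, up to logarithms, and we have not determined it.

---

# Appendix

## A Notation and Tools

Since $R_T$ is nonincreasing, it suffices to treat large powers of two $T$. Put
$$\Lambda=\log T,\qquad \varepsilon=T^{-1/\max(k,2)}.$$
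*Eventually* means almost surely for all large such $T$. By Markov's inequality and Borel–Cantelli, if $Z_T\ge0$ and $\mathbb EZ_T\le z_T$, then eventually $Z_T\le\Lambda^2z_T$. Constants $C$ do not depend on $T$ or on the scale $h$. In pathwise arguments they may depend on $f$.

### A.1 Cited results

**Nazarov's inequality** [15]. Let $Y\in\mathbb R^n$ be Gaussian, with any mean and with all variances at least $\sigma^2>0$. Then $\max_jY_j$ lies in a given interval of length $\delta$ with probability at most $(\delta/\sigma)(\sqrt{2\log n}+2)$.

**Sign patterns** (Warren; see [16]). Any $J$ real polynomials of degree at most $D$ in $d$ variables realize at most $(CJD)^d$ sign vectors.

**Markov's polynomial inequality.** A polynomial $\Pi$ of degree $D$ satisfies $\sup\|\Pi'\|\le D^2\sup\|\Pi\|$ on $[-1,1]$. The Hilbert-valued case follows by taking inner products.

**Subanalytic geometry** [17, 18]. *Definable* means first-order definable over the real field with restricted analytic functions. A definable function is continuous on each cell of some finite cell decomposition. In one variable it is piecewise $C^1$ and monotone. If it is positive on $(0,1)$, it exceeds $r^p$ for some integer $p$ and all small $r$. A compact definable set is the image, under an analytic map, of a compact analytic manifold of the same dimension [18, Theorem 0.1].

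### A.2 The posterior

Let $\mu_n$ be the posterior mean after $n\le T$ observations. The posterior covariance of $f_m$ is $\langle\Phi_{n,m}(x),\Phi_{n,m}(x')\rangle$, where $\Phi_{n,m}(x)$ is the image of $\kappa_m(x,\cdot)$ under a contraction of the reproducing kernel Hilbert space. Put $\Phi_n=(\Phi_{n,m})_m$ and $\sigma_n=\|\Phi_n\|$. These maps are bounded and Lipschitz, uniformly in the data.

By Assumption 1, $x\mapsto\kappa_m(x,\cdot)$ extends holomorphically to a complex strip. Truncating a Chebyshev expansion and applying the contraction gives the following property.

**(P)** If $\varphi$ is a real analytic map from a neighborhood of a closed cube into $\mathbb R^d$, then on that cube $\Phi_n\circ\varphi$ is within $T^{-3}$ of a polynomial of degree at most $C_\varphi\Lambda$. The constant does not depend on the data.

Let $K_{n,m}$ be the prior Gram matrices, and $I_n=\sum_m\log\det(I+K_{n,m}/\lambda_m)$. By (P), all but $O(\Lambda^d)$ eigenvalues of $K_{n,m}$ sum to at most $T^{-5}$. The others are $O(T)$. An eigenvalue $\nu$ gives the posterior covariance at the data an eigenvalue $\lambda_m\nu/(\lambda_m+\nu)\le\lambda_m\log(1+\nu/\lambda_m)$. Therefore
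$$I_n\le C\Lambda^{d+1},\qquad \sum_{i\le n}\sigma_n(x_i)^2\le C\Lambda^{d+1}. \tag{2}$$

Fix a grid in $\mathcal X$ of mesh $T^{-2}$, and write $g_n=f-\mu_n$. Let $G$ be the event that, for all $n\le T$ and $x,x'\in\mathcal X$,
$$\|f\|_{C^1},\ \|\mu_n\|_{C^1}\le\Lambda,\qquad \|g_n(x)\|_\infty\le\Lambda\sigma_n(x)+1/T,$$
$$\|g_n(x)-g_n(x')\|_\infty\le\Lambda\|\Phi_n(x)-\Phi_n(x')\|+1/T.$$
Then $\mathbb P(G^c)$ decays faster than any power of $T$. The $C^1$ bounds follow from Fernique's theorem and conditional Jensen. The others follow on the grid from Gaussian tails and a union bound, and extend by Lipschitz continuity. In particular, $G$ holds eventually.

On $G$ we have $\mathcal C\subseteq[0,\Lambda]^M$. So if $V_S\ge V_A-\delta$ almost everywhere on $\mathcal C$, then (1) gives
$$H(A\mid S')\le H(S\mid S')+M\Lambda^k\delta. \tag{3}$$

### A.3 Thinning

Following [19], to *thin* a finite set at resolution $\delta\le\Lambda$, partition $[-\Lambda,\Lambda]^k$ into bins of side $\delta$. Assign designs to bins by the first $k$ coordinates of $\mu_n$. In each bin keep one design with the largest last coordinate. At most $(3\Lambda/\delta)^k$ designs remain. On $G$, every original $x$ has a retained $x'$ with $\mu_n(x')\ge\mu_n(x)-\delta\mathbf 1$.

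For $1/T\le h\le1$, let $N_n(h)$ be the grid points with $\sigma_n\le2h$, thinned at resolution $\Lambda h$. It has at most $(3/h)^k$ elements. On $G$,
$$\sigma_n(x)\le h\ \Longrightarrow\ f(x')\ge f(x)-6\Lambda h\mathbf 1\ \text{ for some }x'\in N_n(h). \tag{4}$$

## B Saturation of the Acquisition Function

Put $a=k+2d+8$ and $\tau=\Lambda^a\varepsilon/T$. Call $t\le T$ *saturated* if
$$\sup_x\alpha_t(x)\le\tau\qquad\text{and}\qquad\sum_{i<t}\sigma_{b(t)}(x_i)^2\le\Lambda^a. \tag{5}$$

**Lemma 1.** *Eventually a saturated time exists.*

*Proof.* Choose $\lceil C\Lambda^{d+1}\rceil$ disjoint blocks $(u,u+2L]$ in $(T/2,T]$, with $C$ as in (2) and $L\asymp T/\Lambda^{d+1}$. By Assumption 2, $b(t)\ge u$ throughout the second half of each block.

Fix a block. Let $h=\Lambda^{d+3}\varepsilon$, $A=\{x:\sigma_u(x)\le h\}$ and $K=3^kT/\Lambda^{d+3}$. Then $N_u(h)$ has at most $K$ elements. For $t$ in the second half, set
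$$Y_t=\mathbb E[H(A\mid X_{t-1})\mid\mathcal F_t],\qquad Z_t=\mathbb E[H(\mathcal X)1_{G^c}\mid\mathcal F_t].$$
By submodularity, $Y_t$ is a nonnegative supermartingale. When $x_t\in A$, its expected decrease is exactly $\alpha_t(x_t)$. By (3), (4) and submodularity,
$$Y_t\le K\sup\alpha_t+6M\Lambda^{k+1}h+Z_t.$$

Call $t$ *productive* if $x_t\in A$, $\sup\alpha_t>\tau$ and $Z_t\le\varepsilon$. This event is in $\mathcal F_t$. At a productive time the choice of $a$ gives $Y_t\le2K\sup\alpha_t$. Since $\tau\ge\Lambda^aT^{-3/2}$, Assumption 2 gives
$$Y_t\ge\alpha_t(x_t)\ge\tfrac\eta2\sup\alpha_t\ge\max(\rho Y_t,\ \eta\tau/2),\qquad\rho=\eta/(4K).$$
If $n_t$ counts the productive times before $t$, then $Y_t(1-\rho)^{-n_t}$ is a supermartingale. By the maximal inequality, the probability of at least $L/2$ productive times is at most
$$C\tau^{-1}(1-\rho)^{L/2-1}\le CT^2e^{-\Lambda^2/C}.$$
Hence eventually every block has fewer than $L/2$ productive times. Also, eventually $Z_t\le\varepsilon$ for all $t\le T$, because $\mathbb EZ_t$ is superpolynomially small.

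By (2), some block has $I_{u+2L}-I_u\le1$. This increment is the same log-determinant, computed for the block's designs with the posterior covariance at time $u$. Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
$$\sum_{u<t\le u+2L}\sigma_u(x_t)^2\le C.$$
With (2) and the monotonicity of posterior variances, this gives the second condition in (5) throughout the block's second half. It also shows that at most $C/h^2\le L/2$ of those times have $x_t\notin A$. One of the remaining times is not productive, and it is saturated. ∎

Let $\zeta$ be the first saturated time, which is a stopping time. From now on $\mu,\Phi,\sigma,N$ refer to the posterior at $b(\zeta)$, and $X_\circ=X_{\zeta-1}$. Expectations of quantities involving $\zeta$ are restricted to the event that it exists. Define
$$\Delta(c)=V(c)_+-V_{X_\circ}(c)_+,\qquad\text{so that}\qquad R_T\le H(\mathcal X\mid X_\circ)=\int\Delta.$$
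Let $S$ be a set of at most $n$ designs, chosen using $\mathcal F_\zeta$ and independent randomness. Submodularity and (5) give
$$\mathbb E\,H(S\mid X_\circ)\le n\tau. \tag{6}$$

## C Geometry of the Frontier

### C.1 Multipliers and genericity

A *multiplier* at an optimizer $x$ of $c$ is a probability vector $w$, supported on the active objectives $\{m:f_m(x)-c_m=V(c)\}$, such that
$$w^\top Df(x)(x'-x)\le0\quad\text{for all }x'\in\mathcal X.$$
One exists by first-order optimality and the minimax theorem. The set of such triples $(c,x,w)$ is closed. If $x$ lies in the open face $F$, then $w^\top D_Ff(x)=0$, where $D_F$ differentiates in the free coordinates of $F$.

If $V$ is differentiable at $c$, then $-\nabla V(c)$ is a multiplier. Indeed, it is a probability vector because $V$ is nonincreasing and $V(c+t\mathbf 1)=V(c)-t$. Slightly raising an inactive $c_m$ leaves $V$ unchanged. The inequality follows by differentiating $V(c+f(x')-f(x))\ge V(c)$ at $x'=x$.

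We use a standard Bulinskaya-type principle.

**(J)** Let $x$ range over an open face of dimension $e$, or let distinct $x,x'$ range over open faces of total dimension $e$. A fixed semialgebraic condition of codimension greater than $e$ on finitely many values and derivatives of $f$ at these points almost surely holds nowhere.

To see this, note that these Gaussian variables are nondegenerate, since a nonzero exponential polynomial is nonzero almost everywhere. Restrict to compact parameter sets and to bounded derivatives of $f$. A solution then forces one of $O(\delta^{-e})$ grid points to satisfy the condition within distance $O(\delta)$. Each does so with probability $O(\delta^{e+1})$. Let $\delta\to0$.

**Lemma 2.** *Almost surely, almost every ray has a unique optimizer $x^*(c)$. For almost every ray whose optimizer lies in an open face $F$ of dimension at least $k$, the matrix $D_Ff(x^*(c))$ has rank $k$.*

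*Proof.* By Fubini we may fix $c$. Consider an optimizer with $j$ active objectives on a face of dimension $e$. Equality of the active values has codimension $j-1$. Dependence of their face gradients has codimension $(e-j+1)_+$. The total is at least $e$. Two distinct optimizers also share the value $V(c)$. That is one more condition, so (J) excludes them.

Suppose $e\ge k$. The $M\times e$ matrices whose $j$ active rows are dependent form an irreducible variety containing a matrix of rank $k$. Rank below $k$ is therefore a further condition, excluded by (J). The existence of a multiplier excludes rank $M$. ∎

### C.2 Regular rays

For $0<\omega\le1$, call a ray $c$ *$\omega$-regular* if $V(c)\ge\omega$ and
$$\omega\Big(\max_m(f_m(x)-c_m)-V(c)\Big)\le V(c)-s_c(f(x))\quad\text{for all }x\in\mathcal X. \tag{7}$$
This is a quantitative form of Geoffrion's proper efficiency. Let $\Omega_\omega$ be the set of these rays, and $\Omega=\bigcup_\omega\Omega_\omega$.

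If $c\in\Omega_\omega$ and $s_c(f(x))\ge V(c)-h$, the coordinates of $f(x)-c$ differ by at most $2h/\omega$. So for each fixed $x$,
$$\big|\{c\in\Omega_\omega:s_c(f(x))\ge V(c)-h\}\big|\le M(4h/\omega)^k. \tag{8}$$

**Lemma 3.** *Let $c\in\mathcal C$ have a unique optimizer $x_0$, in an open face $F$ with $\operatorname{rank}D_Ff(x_0)=k$. For every neighborhood $U$ of $x_0$, a set of rays in $\Omega$ of positive measure has all its optimizers in $U$.*

*Proof.* Shrink $U$ so that, on $U$, we have $f>0$, the rank of $D_Ff$ is at least $k$, and the free coordinates of $F$ lie in $(0,1)$. For small $\theta>0$, the set $Q$ of maximizers of the augmented Chebyshev function $s_c(f(x))+\theta\sum_mf_m(x)$ lies in $U$. At each point of $Q$, first-order optimality gives a strictly positive vector annihilating $D_Ff$. By the rank condition, this vector spans the left kernel.

Take $x_1\in Q$ and the ray $\bar c=f(x_1)-\min_mf_m(x_1)\mathbf 1$, which lies in $\mathcal C$. Every optimizer $x$ of $\bar c$ satisfies $f(x)\ge f(x_1)$, and so belongs to $Q$. All its multipliers are therefore strictly positive. By compactness there are $\omega_0>0$ and a neighborhood of $\bar c$ in $\mathbb R^M$ on which all optimizers lie in $U$ and all multipliers are at least $\omega_0\mathbf 1$.

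The Lipschitz function $V$ thus has $\partial_mV\le-\omega_0$ almost everywhere there. Hence, for some $\ell_0>0$ and all $c'$ near $\bar c$,
$$V(c'+\ell e_m)\le V(c')-\omega_0\ell\qquad(0\le\ell\le\ell_0).$$
Suppose $f_m(x)-c'_m=V(c')+\ell$ with $\ell>0$. Raising $c'_m$ by $\min(\ell,\ell_0)$ does not change $s_{c'}(f(x))$. Therefore $s_{c'}(f(x))\le V(c')-\omega_0\min(\ell,\ell_0)$. Since $\ell$ is bounded, all rays near $\bar c$ are $\omega$-regular for some $\omega>0$. ∎

*Proof of Theorem 2.* On $\mathcal E$, identity (1) shows that a positive measure of rays in $\mathcal C$ have no optimizer in $\mathcal X_0$. By Lemmas 2 and 3, $v=|\Omega_\omega|>0$ for some $\omega$. Put $h=(\omega/4)(v/(2MT))^{1/k}$, which is below $\omega$ for large $T$. By (8), any $T$ designs leave a gap of at least $h$ on half of $\Omega_\omega$. Thus $R_T^*\ge hv/2$.

The law of each $f_m$ has full support in $C(\mathcal X)$. Indeed, a signed measure annihilating its reproducing kernel Hilbert space has an entire Fourier transform vanishing on a set of positive measure, so it is zero. With positive probability, then, $f$ is positive at the center of $\mathcal X$ and negative on its boundary. If $d\ge k$, the boundary contains $\mathcal X_0$, and $\mathcal E$ holds. ∎

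### C.3 Analytic patches

Below, $B(z,r)$ denotes a relatively open ball in $[-1,1]^k$.

**Lemma 4.** *Almost surely there are an integer $p\ge1$ and finitely many maps $\varphi_j:[-1,1]^k\to\mathcal X$, analytic near the cube, with the following properties.*

1. *For almost every $c\in\mathcal C$, the point $x^*(c)$ lies in $\mathcal X_0$ or in the image of some $\varphi_j$.*
2. *For all small $r$, and all $j$ and $z$, the $r^p$-regular rays with an optimizer in $\varphi_j(B(z,r))$ have measure at least $r^{pk}$.*

*Proof.* All sets and functions below are definable, because $f$ is analytic. By cell decomposition and Lemma 2, $\Omega$ has a relatively open definable subset $\Omega^\circ$ of full measure on which $x^*$ is single-valued and continuous. We may also take $\sup\{\omega:c\in\Omega_\omega\}$ to be continuous there.

Let $E$ be the closure of the graph of $x^*$ over $\Omega^\circ$. By Lemmas 2 and 3, for almost every $c\in\mathcal C$ the point $x^*(c)$ lies in $\mathcal X_0$ or in the projection of $E$ to $\mathcal X$. If $E$ is empty we are done.

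Otherwise $E$ is compact and has dimension $k$. Write it as the image of a compact analytic $k$-manifold, and cover that manifold by closed coordinate cubes. This gives finitely many analytic maps $(\pi_j,\varphi_j):[-1,1]^k\to E$ whose images cover $E$.

Discard each map for which $D\pi_j$ has rank below $k$ everywhere. The discarded $\pi_j$ have null images. The remaining images in $E$ form a compact set containing the graph over almost all of $\Omega^\circ$. By continuity they still cover $E$, which proves the first property.

For a remaining $j$, analyticity implies that $D\pi_j$ has rank $k$ on a dense open set. Hence each $\pi_j(B(z,r))$ has nonempty interior. It lies in the closure of $\Omega^\circ$, so its interior meets $\Omega^\circ$. Whenever $\pi_j(z')\in\Omega^\circ$, continuity gives $\varphi_j(z')=x^*(\pi_j(z'))$. Define
$$\varrho(r)=\inf_{j,z}\ \sup\big\{\rho\le1:\ \pi_j(B(z,r))\cap\Omega^\circ\cap\Omega_\rho\text{ contains a $k$-cube of side }\rho\big\}.$$
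Each supremum is positive. Every $r$-ball contains a member of a fixed finite family of $r/2$-balls, so $\varrho(r)>0$. Since $\varrho$ is definable, $\varrho(r)>r^p$ for some $p$ and all small $r$. This proves the second property. ∎

## D Three or More Objectives

Here $k\ge2$, so $\varepsilon^k=1/T$ and $\tau=\Lambda^a\varepsilon^{k+1}$.

**Proposition 1.** *For every integer $p\ge1$ there is an integer $p'$ such that, with $\omega=\Lambda^{-p}$, the following holds eventually. Outside a set of rays of measure at most $\omega^{k+1}$, every optimizer of every $c\in\Omega_\omega$ has $\sigma\le\Lambda^{p'}\varepsilon$.*

*Proof.* Put $\delta=\omega^{k+1}\Lambda^{-4}$. We choose $K$, then $L$, then $\varepsilon'/\varepsilon$, each as a sufficiently large fixed power of $\Lambda$. For $h=2^j\varepsilon'\le1$ with $j\ge0$, define three sets of rays:

- $E_1(h)$ contains those $c\in\Omega_\omega$ for which some $x\in X_\circ$ has $\sigma(x)>Kh$ and $s_c(f(x))\ge V(c)-h$.
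- $E_2(h)$ contains those $c\in\Omega_\omega$ for which some $x\in X_\circ$ has $\sigma(x)\le Kh$ and $s_c(f(x))\ge V(c)-h$, while some optimizer has $\sigma>Lh/2$.
- $E_3(h)$ contains those $c$ for which $\Delta(c)\ge h$ and some optimizer has $\sigma\le Lh$.

We show that $\mathbb E[|E_i(h)|1_G]\le\delta$ for each $i$.

*Step 1: uncertain designs.* By (5), at most $\Lambda^a/(Kh)^2$ designs in $X_\circ$ have $\sigma>Kh$. By (8),
$$|E_1(h)|\le C\Lambda^a\omega^{-k}K^{-2}h^{k-2}\le\delta$$
for our choice of $K$. This uses $k\ge2$.

*Step 2: anti-concentration.* Put $\rho=2\Lambda Kh$ and
$$\bar V(c)=\max\{s_c(\mu(x)):x\in X_\circ,\ \sigma(x)\le Kh\}.$$
If the set is empty, so is $E_2(h)$. Otherwise $\bar V(c)$ is $\mathcal F_\zeta$-measurable, and on $G$ every $c\in E_2(h)$ satisfies $|\bar V(c)-V(c)|\le\rho$.

For each $m$, let $Q_m$ be the set of grid points $x$ at which $f_m$ has posterior standard deviation at least $Lh/(4M)$ and
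$$f_{m'}(x)-c_{m'}\ge\bar V(c)-2\rho\quad\text{for all }m'\ne m.$$
Put $W_m=\max_{x\in Q_m}f_m(x)-c_m$.

Suppose $G$ holds and $c\in E_2(h)$. The grid point nearest the uncertain optimizer belongs to some $Q_m$, and shows that $W_m\ge\bar V(c)-2\rho$. The point attaining $W_m$ then has $s_c(f(x))\ge V(c)-3\rho$. By (7), $W_m\le V(c)+3\rho/\omega$. Thus
$$W_m\in[\bar V(c)-2\rho,\ \bar V(c)+4\rho/\omega].$$

Now condition on $\mathcal F_\zeta$ and on the objectives other than $f_m$. This fixes $Q_m$ and the interval. It leaves the Gaussian posterior of $f_m$ unchanged, because the posterior factorizes over objectives. By Nazarov's inequality, the last display has probability at most $C\Lambda^2K/(\omega L)$. Summing over $m$ and integrating over rays in $[0,\Lambda]^M$ gives
$$\mathbb E[|E_2(h)|1_G]\le C\Lambda^{k+2}K/(\omega L)\le\delta$$
for our choice of $L$.

*Step 3: a competing set of designs.* By (P), $\Phi$ is within $T^{-3}$ of a polynomial $\Pi$ of degree $O(\Lambda)$ on $\mathcal X$. Its values span a space of dimension $n=O(\Lambda^d)$, in which we take orthonormal coordinates. Where $\sigma\le2Lh$, every coordinate lies in $[-3Lh,3Lh]$.

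Place thresholds in this interval at spacing $h/(40\Lambda\sqrt n)$. Classify the grid points with $\sigma\le2Lh$ by comparing every coordinate of $\Pi$ with every threshold. The sign-pattern bound gives at most $(\Lambda L)^C$ classes. Within a class, $\|\Phi(x)-\Phi(x')\|\le h/(20\Lambda)$.

Thin each class at resolution $h/10$, and let $S$ be the union. It is $\mathcal F_\zeta$-measurable and has at most $(\Lambda L)^Ch^{-k}$ elements. By the increment bound in $G$, every $x$ with $\sigma(x)\le Lh$ has an $x'\in S$ with $f(x')\ge f(x)-(h/2)\mathbf 1$. So $H(S\mid X_\circ)\ge(h/2)|E_3(h)|$ on $G$. By (6),
$$\mathbb E[|E_3(h)|1_G]\le2(\Lambda L)^C\Lambda^a(\varepsilon/h)^{k+1}\le\delta$$
for our choice of $\varepsilon'$.

*Step 4: conclusion.* There are $O(\Lambda)$ scales, so eventually the union of all the sets $E_i(h)$ has measure at most $C\Lambda^3\delta\le\omega^{k+1}$.

Let $c\in\Omega_\omega$ lie outside this union, and suppose an optimizer has $\sigma>L\varepsilon'$. Choose the scale with $Lh/2<\sigma\le Lh$. Since $\sigma$ is bounded, $h\le C/L<\omega\le V(c)$. As $c\notin E_3(h)$, we have $\Delta(c)<h$. Hence some $x\in X_\circ$ has $s_c(f(x))\ge V(c)-h$. Then $c\in E_1(h)\cup E_2(h)$, a contradiction. ∎

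The last step uses polynomial inequalities on subanalytic sets, in the spirit of [20].

*Proof of Theorem 1 for $M\ge3$.* Almost surely Proposition 1 holds for all integers simultaneously. Take $p$ from Lemma 4, put $r=\Lambda^{-3}$, and apply the proposition with $\omega=r^p$. The exceptional measure $\omega^{k+1}$ is smaller than $r^{pk}$. So eventually every ball $B(z,r)$, for every $j$, contains a point $z'$ with $\sigma(\varphi_j(z'))\le\Lambda^{p'}\varepsilon$.

Let $\Pi$ approximate $\Phi\circ\varphi_j$ as in (P). Choose $z$ to maximize $\|\Pi\|$. Markov's polynomial inequality, applied in each coordinate, gives
$$\sup\|\Pi\|\le\Lambda^{p'}\varepsilon+T^{-3}+C\Lambda^2r\sup\|\Pi\|.$$
Since $\Lambda^2r\to0$, eventually $\sigma\le h:=\Lambda^{p'+1}\varepsilon$ on every patch.

Let $S$ be the union of $N(h)$ and an $\varepsilon$-net of $\mathcal X_0$ with $O(\varepsilon^{-k})$ points. Then $S$ has $O(T)$ elements. By (6), eventually $H(S\mid X_\circ)\le C\Lambda^2T\tau$. This holds for all integers $p'$ simultaneously, so the dependence of $p'$ on $f$ is harmless.

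By (4) and Lemma 4, $V_S\ge V-C\Lambda h$ almost everywhere on $\mathcal C$. Now (3) gives
$$R_T\le C\Lambda^{a+2}\varepsilon+C\Lambda^{k+p'+2}\varepsilon.\qquad∎$$

## E Two Objectives

Here $\varepsilon=T^{-1/2}$ and $\tau=\Lambda^a\varepsilon^3$. Identify each ray $c$ with the real number $c_1-c_2$. Then $\Delta$ is 2-Lipschitz. The set $\mathcal C$ is either empty, in which case $R_T=0$, or a bounded open interval containing $0$.

Let $Z$ consist of the endpoints of $\mathcal C$ and the rays in $\mathcal C$ with several optimizers. It is definable and null by Lemma 2, hence finite.

### E.1 Quadratic growth

**Lemma 5.** *Almost surely there is $C_0\ge1$ such that the following holds for all $c\in\mathcal C\setminus Z$, with $\ell(c)=\operatorname{dist}(c,Z)/C_0$. We have $\ell(c)\le\min(1,V(c))$, and every $x$ with $V(c)-s_c(f(x))\le\ell(c)$ satisfies*
$$\|x-x^*(c)\|^2\le C_0\big(V(c)-s_c(f(x))\big).$$

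*Proof. Step 1: nearby competitors.* Let $c^{(n)}\to c$, let $x_n$ optimize $c^{(n)}$, and let $x_n'\neq x_n$, where both sequences tend to $x_0$. Put $\rho_n=\|x_n'-x_n\|$. We claim that the loss $V(c^{(n)})-s_{c^{(n)}}(f(x_n'))$ is not $o(\rho_n^2)$.

Suppose it is. Pass to a subsequence on which $(x_n'-x_n)/\rho_n\to v$ and multipliers $w_n$ at $x_n$ tend to $w$. Put $\mathcal L=w\cdot f$. For $m\in\operatorname{supp}w_n$,
$$f_m(x_n')-f_m(x_n)\ge-o(\rho_n^2).$$
In particular $\nabla f_m(x_0)\cdot v\ge0$ on $\operatorname{supp}w$. Expand $w_n\cdot f$ to second order at $x_n$. Each coordinate's first-order term is nonpositive by the multiplier inequality. It follows that $v$ is supported on $I=\{j:\partial_j\mathcal L(x_0)=0\}$, and that
$$v^\top\nabla^2\mathcal L(x_0)v\ge0,\qquad \nabla f_m(x_0)\cdot v=0\quad(m\in\operatorname{supp}w). \tag{9}$$
Let $x_0$ lie in the open face $F$ of dimension $e$. The set $I$ contains its free coordinates.

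Suppose first that $w=(1,0)$; the case $(0,1)$ is symmetric. By (J), $|I|=e$, and $e\ge1$ because $v\ne0$. Again by (J), the face Hessian of $f_1$ is nonsingular and $\nabla_Ff_2\ne0$ at $x_0$. Optimality prevents $f_1$ from increasing along face directions in which $f_2$ increases. These directions fill an open half-space, so the Hessian is negative semidefinite, hence negative definite. This contradicts (9).

Now suppose $w>0$, and put $D=f_1-f_2$. As $w$ has one free parameter, the condition $\nabla_I\mathcal L=0$ has codimension at least $|I|-1$. So $|I|\le e+1$ by (J). Also $\nabla_ID\ne0$, since otherwise $2|I|>e$ derivatives would vanish. The space
$$W=\{v'\in\mathbb R^I:\nabla D(x_0)\cdot v'=0\}$$
contains $v\neq0$. Thus $|I|\ge2$ and $e\ge1$, and the same count gives $\nabla_FD\ne0$.

Near $x_0$, the set $Y=\{x\in x_0+\mathbb R^I:D(x)=D(x_0)\}$ is therefore a hypersurface of $x_0+\mathbb R^I$ with tangent space $W$. At most one coordinate in $I$ is at a bound, and $Y$ is transverse to that bound. On $Y$ we have $s_c\circ f=\mathcal L-w\cdot c$, so $x_0$ maximizes $\mathcal L$ on $Y\cap\mathcal X$. Hence $\nabla^2\mathcal L|_W$ is negative semidefinite, and by (9) it has $v$ in its kernel.

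Singularity is one further condition, so (J) forces $|I|=e$. A kernel of dimension at least two has codimension at least three and is excluded. So $v$ is determined up to sign by derivatives of order at most two. As $x_0$ is now an unconstrained local maximum on $Y$, the third derivative of $\mathcal L$ along a curve in $Y$ tangent to $v$ must vanish. This derivative is $\partial_v^3\mathcal L$ plus a term determined by lower derivatives. The total codimension is at least $(e-1)+2$, which (J) excludes. This proves the claim.

Taking $c^{(n)}$ and $x_n$ constant shows that the optimizers of each ray are isolated.

*Step 2: distant competitors.* Suppose the growth bound fails with $C_0=n$ for every $n$, at rays $c^{(n)}$ and designs $x_n'$. Along a subsequence, $c^{(n)}\to c$, $x^*(c^{(n)})\to x_0$ and $x_n'\to x_0'$. Both limits optimize $c$, and they are distinct by Step 1. So $c\in Z$. We may assume that $c^{(n)}$ approaches $c$ from one side.

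Take disjoint compact neighborhoods $B,B'$ of $x_0,x_0'$ in $\mathcal X$ containing no other optimizers of $c$. Then $V_B(c)=V_{B'}(c)$ and
$$V_B(c^{(n)})-V_{B'}(c^{(n)})=o(|c^{(n)}-c|).$$
The one-sided derivatives at $c$ therefore agree. Both functions are definable and Lipschitz, so these derivatives are limits of nearby derivatives. By the argument in C.1, the nearby derivatives are given by multipliers at the maximizers in $B$ and $B'$.

Passing to the limit, $x_0$ and $x_0'$ share a multiplier $w$. Thus $w\cdot f$ is critical on both faces, of dimensions $e$ and $e'$, and $f_m(x_0)=f_m(x_0')$ for $m\in\operatorname{supp}w$. These are $e+e'+|\operatorname{supp}w|$ conditions with $|\operatorname{supp}w|-1$ free parameters, and (J) excludes them.

*Step 3: endpoints.* At the endpoint $c=(t,0)$ of $\mathcal C$, we have $V(c)=0$. As above, the left derivative of $V$ is $-w_1$ for a multiplier $w$. If $w_1=0$, then $f_2$ and its face gradient both vanish at an optimizer, which (J) excludes. So $V$ grows at least linearly from this endpoint, and likewise from the other. Enlarging $C_0$ gives $\ell\le\min(1,V)$. ∎

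### E.2 Perturbing existing designs

For $h=2^j\varepsilon\le1$ with $j\ge0$, let
$$B_h=\{c\in\mathcal C\setminus Z:\ h\le\Delta(c)<2h,\ \ell(c)\ge3h\}.$$

**Lemma 6.** *Eventually $h^3|B_h|^2\le\Lambda^C\varepsilon^3$ for all these $h$.*

*Proof.* Call the following designs *representatives*:
$$\{x\in X_\circ:\sigma(x)>h/(6\Lambda)\}\ \cup\ N(h/(6\Lambda)).$$
By (5) there are at most $\Lambda^Ch^{-2}$ of them. By (4), on $G$ every $x\in X_\circ$ has a representative $\hat x$ with $f(\hat x)\ge f(x)-h\mathbf 1$.

Put $u=\sqrt{\Lambda h}$ and $\theta=\Lambda^{-2}$. From each representative $\hat x$, independently draw one point $z$ with independent coordinates. The law of $z_j$ is the equal mixture of:

- the point mass at $0$;
- the point mass at $1$;
- the uniform law on $[\hat x_j-3u,\hat x_j+3u]\cap[0,1]$;
- the law on $[T^{-3},1-T^{-3}]$ with density proportional to $1/\min(z_j,1-z_j)$.

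Let $\Gamma_h$ be the joint improvement of these points over $X_\circ$, averaged over these draws only. By (6), applied to $\sum_hh^2\Gamma_h$, eventually
$$\Gamma_h\le\Lambda^C\tau h^{-2}\quad\text{for all }h. \tag{10}$$
We now bound $\Gamma_h$ from below, pathwise and for large $T$.

For $c\in B_h$ we have $V(c)\ge3h>\Delta(c)$. So some representative $\hat x(c)$ has $s_c(f(\hat x(c)))\ge V(c)-3h$. By Lemma 5 it lies within $u$ of $x^*(c)$. Split $B_h$ dyadically according to
$$h+\big|(f_1(\hat x(c))-c_1)-(f_2(\hat x(c))-c_2)\big|.$$
On some subset $B'$ with $|B'|\ge|B_h|/(C\Lambda)$, this quantity lies in one interval $[\delta,2\delta)$. Each representative serves a subset of $B'$ of measure at most $4\delta$.

*A target for each ray.* Fix $c\in B'$, with optimizer $x^*$ and multiplier $w$. By symmetry, suppose that $f_2-c_2\ge f_1-c_1$ at $\hat x(c)$. The multiplier inequality and Taylor's theorem give
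$$V(c)-3h+w_2(\delta-h)\le w\cdot(f(\hat x(c))-c)\le V(c)+Cu^2.$$
Hence $w_2\delta\le C\Lambda h$.

Let $\beta_j=\min(x_j^*,1-x_j^*)$. Consider the box of vectors $v$ with $|v_j|\le\theta\min(u,\beta_j)$ when $\beta_j\ge T^{-2}$, and $v_j=0$ otherwise. Let $z(v)$ be $x^*+v$ with the latter coordinates rounded to the nearest endpoint. Put $g=\nabla(f_2-f_1)(x^*)$. Since $w^\top Df(x^*)v=0$,
$$\nabla f_2(x^*)\cdot v=w_1\,g\cdot v,\qquad\nabla f_1(x^*)\cdot v=-w_2\,g\cdot v.$$
If $0\le g\cdot v\le\theta\delta$, each objective at $z(v)$ falls below its value at $x^*$ by at most $C(\theta\Lambda h+\theta^2u^2+T^{-2})\le h/2$. Such a point improves the ray $c$ by at least $h/2$.

*The chance of hitting it.* Take any representative within sup-distance $2u$ of $x^*$. The law of its draw dominates $\Lambda^{-C}$ times the law of $z(v)$ for $v$ uniform in the box. To see this, use the point masses for the rounded coordinates. For the other coordinates, use the third component if $\beta_j\ge u$ and the fourth otherwise.

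For uniform $v$, the variable $g\cdot v$ is symmetric, log-concave and bounded by $C\theta u$. So the draw hits the target with probability at least $\Lambda^{-C}\min(1,\delta/u)$.

*Summing over rays.* Partition space into cubes of side $u$, and let $m_Q=|\{c\in B':x^*(c)\in Q\}|$. If $m_Q>0$, at least $\max(1,m_Q/(4\delta))$ representatives lie within sup-distance $2u$ of every point of $Q$. By independence, each ray counted in $m_Q$ is improved by $h/2$ with probability at least $\Lambda^{-C}\min(1,m_Q/u)$.

The definable curve $x^*$ consists of finitely many coordinatewise monotone arcs, so it meets $O(1+1/u)$ cubes. Cubes with $m_Q\ge|B'|/(C(1+1/u))$ therefore carry half of $B'$. Hence
$$\Gamma_h\ge\Lambda^{-C}h\sum_Qm_Q\min(1,m_Q/u)\ge\Lambda^{-C'}h|B_h|^2.$$
Comparison with (10) proves the lemma. ∎

*Proof of Theorem 1 for $M=2$.* Rays with $\Delta<\varepsilon$ contribute $O(\varepsilon)$ to $\int\Delta$. Rays with $\varepsilon\le\Delta\le\ell/3$ lie in the sets $B_h$. By Lemma 6 they contribute at most
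$$\sum_h2h|B_h|\le2|\mathcal C|^{1/3}\sum_h(h^3|B_h|^2)^{1/3}\le\Lambda^C\varepsilon.$$

It remains to treat rays with $\Delta>\ell/3$. Applying (3) and (6) to a regular grid of at most $T$ designs gives, eventually, $\int\Delta\le\Lambda^C(\varepsilon+T^{-1/d})$. Since $\Delta$ is 2-Lipschitz, $\sup\Delta\to0$. So eventually $\Delta<\ell/10$ at the midpoint of every component of $\mathcal C\setminus Z$.

Let $\Delta(c)>\ell(c)/3$. Between $c$ and the midpoint of its component there is a ray $c'$ with $\Delta(c')=\ell(c')/10$. Call this value $h'$. Within distance $h'/4$ of $c'$, we have $h'/2\le\Delta\le3h'/2$ and $\ell\ge3\Delta$.

If $h'\ge2\varepsilon$, this interval is covered by at most three sets $B_h$ with $h\ge h'/4$. Lemma 6 then gives $h'^5\le\Lambda^C\varepsilon^3$. Thus $h'\le\Lambda^C\varepsilon^{3/5}$, and this also holds if $h'<2\varepsilon$.

Both $|c-c'|$ and $\operatorname{dist}(c,Z)$ are at most $\operatorname{dist}(c',Z)=10C_0h'$. So the remaining rays lie within $\Lambda^C\varepsilon^{3/5}$ of the finite set $Z$, and $\Delta\le\Lambda^C\varepsilon^{3/5}$ on them. They contribute at most $\Lambda^C\varepsilon^{6/5}$. Altogether, eventually $R_T\le\Lambda^C\varepsilon$. ∎
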